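# FROM THE ℓ₁ TO THE ℓ₂ SENSITIVITY: ROBUST CONFIDENCE SETS WITH n^{1−δ} ENDOGENOUS REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear models with $K$ possibly endogenous regressors, $L$ instruments, and $n$ i.i.d. observations. With all regressors endogenous, the STIV confidence sets and rates of Gautier, Rose, and Tsybakov are finite only if an $\ell_1$ sensitivity exceeds the noise level. For well-conditioned regressors, this allows about $\sqrt n$ nonzero coefficients. We construct, in polynomial time, intervals whose finite sample coverage needs only symmetry or bounded kurtosis of the moment functions. For sub-Gaussian designs, we recover the STIV rates for all losses, with a fourth moment of the error in place of the second, once the $\ell_2$ sensitivity exceeds $n^{\delta-1/2}\ln(nL)$, for any fixed $\delta>0$. Up to the factor $n^\delta\ln(nL)$, this condition cannot be weakened. If the $\ell_\infty$ sensitivity is bounded below and $\ln L=n^{o(1)}$, then $K$ can be $n^{1-\delta}$, with no sparsity in the structural equation or the first stage. An extension adds a sparse block with more regressors than observations.

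## 1. Introduction

Consider i.i.d. observations from the model

$$y_i=x_i^\top\beta+u_i,\qquad \mathbb E[z_iu_i]=0,\qquad i=1,\dots,n,\tag{1.1}$$

where $x_i\in\mathbb R^K$ and $z_i\in\mathbb R^L$. Every regressor may be endogenous and $L$ may be much larger than $n$. We want confidence sets which can be computed in polynomial time, are valid however weak the instruments, and are short when the instruments are informative.

Gautier, Rose, and Tsybakov (2018), henceforth GRS, obtain such sets from the STIV estimator. They measure the strength of the instruments for a loss $\varphi$ by a sensitivity $\kappa_\varphi$, the smallest value of $|\Psi\Delta|_\infty/\varphi(\Delta)$ on a restricted set, where $\Psi=\mathbb E[zx^\top]$. When all regressors are endogenous, their Theorem 5.1 reads, for standardized variables,

$$\varphi(\hat\beta-\beta)\le\frac{2r_{S}\bar\sigma}{\hat\kappa_\varphi}\Big(1-\frac{r_S}{\hat\kappa_1}\Big)_+^{-1}.\tag{1.2}$$

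Here $r_S$ is typically of order $\sqrt{\ln L/n}$, $\bar\sigma$ estimates the noise level, and $\hat\kappa_1$ is a sample sensitivity for the $\ell_1$ loss. Their rates of convergence (Theorem 6.1) have a similar pole in $\kappa_1$. For well-conditioned regressors, the pole is reached when about $\sqrt n$ coefficients are allowed to be nonzero, whatever the instruments (Proposition 5.2 below).

Later work keeps this restriction or addresses other questions. Belloni, Hansen, and Newey (2022) impose the same kind of condition on $\kappa_1$, and their inference needs $o(\sqrt n)$ nonzero coefficients. Gautier and Rose (2022) approximate the sharper, nonconvex SNIV set by semidefinite programs. We show that even the exact SNIV set can lose a factor $K/\sqrt n$. The subvector tests of Guggenberger, Kleibergen, Mavroeidis, and Chen (2012) and Londschien and Bühlmann (2024), and the many-instrument tests of Mikusheva and Sun (2022) and Navjeevan (2023), are designed for a fixed number of endogenous regressors.

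Our main result, Theorem 5.1, replaces $\kappa_1$ by the $\ell_2$ sensitivity $\kappa_2$, which can be $\sqrt K$ times larger. It concerns the case where no sparsity is imposed, so the sensitivities are taken over $\mathbb R^K$. Fix an integer $D$. Suppose that $zu$ is symmetric or has bounded kurtosis, that $x$ and $z$ are sub-Gaussian, and that

$$\kappa_2\ge n^{3/D}\ln(nL)/\sqrt n.\tag{1.3}$$

Then, for large $n$, one estimator has error at most $C\sigma\sqrt{\ln(nL)/n}/\kappa_\varphi$ for all losses $\varphi$, with high probability, where $\sigma^4$ is the sample fourth moment of $u$. At a fixed level, the interval for a single linear functional has the corresponding length without the logarithm. Coverage needs neither (1.3) nor sub-Gaussianity (Theorem 4.1).

Proposition 5.1 shows that (1.3) is sharp up to the factor $n^{3/D}\ln(nL)$. When $\kappa_\infty$ is bounded below, the admissible dimension grows from $\sqrt n$ to the order $n^{1-6/D}/\ln^2(nL)$. Theorem 6.1 adds a block of regressors, possibly many more than $n$, with $s$ nonzero coefficients. If the joint $\ell_\infty$ sensitivity is bounded below, it needs $s(s+K)\lesssim n^{1-6/D}$ up to logarithms, whereas (1.2) needs $(s+K)^2\lesssim n$.

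These results have three limitations. Our bounds on length assume lighter tails than the rates of GRS. We gain nothing when the nonsparse block is small. Finally, the sample is split into $D^{O(D)}$ parts, so the constants are large and the contribution is theoretical.

Several ingredients are borrowed.

- The sensitivities, and the use of self-normalization to handle the unknown noise level, are from GRS.
- Weights which depend only on earlier observations appear in split-sample IV (Angrist and Krueger (1995)) and in Deshpande, Mackey, Syrgkanis, and Taddy (2018).
- Removing bias through products of independent estimates is the principle of higher order influence functions (Robins, Li, Tchetgen, and van der Vaart (2008)).
- Our selection of instruments is a variant of greedy D-optimal design (Wynn (1970)), and the recursion is organized like a multigrid cycle.

The new step is a dimension reduction. After the strongly identified directions are eliminated, (1.3) forces the remaining space to be much smaller. Sampling noise on that space is then lower, so weaker directions can be eliminated in turn. Proofs are in the appendix.

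## 2. Preliminaries

**2.1. Notations.** We write $[K]=\{1,\dots,K\}$, $|\cdot|_q$ for the entrywise $\ell_q$-norm, $|\cdot|_0$ for the number of nonzero entries, $|\cdot|_{op}$ for the spectral norm, and $\|\cdot\|_p$ for the $L^p$-norm of a random variable. The canonical bases of $\mathbb R^K$ and $\mathbb R^L$ are $(e_k)$ and $(f_l)$. The sample mean is $\mathbb E_n$, and $\mathbf Y,\mathbf X,\mathbf Z,\mathbf U$ stack the observations in rows. The rows of $\Psi$ are $\psi_l^\top$. We set

$$\tau=\ln(nL),\qquad r=\sqrt{\tau/n},\qquad \sigma=\mathbb E_n[u^4]^{1/4}.$$

The only tuning parameter is an integer $D\ge1$. It determines

$$\rho=n^{-1/D},\qquad q=D(D+2),\qquad T=2(q+1)^D.$$

We assume $n\ge T$ and form $T$ disjoint folds of size $m=\lfloor n/T\rfloor$. The mean of $z_ix_i^\top$ over fold $t$ is $\hat\Psi_t$. The level is $1-\alpha$, and $\mathcal A\subset\mathbb R^K\setminus\{0\}$ is a fixed set of $O$ vectors defining the functionals $a^\top\beta$ of interest.

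**2.2. Sensitivity Characteristics.** A loss is a positively homogeneous function $\varphi:\mathbb R^K\to[0,\infty)$. Its sensitivity is

$$\kappa_\varphi=\inf\{|\Psi\Delta|_\infty:\ \varphi(\Delta)=1\}.$$

We write $\kappa_1,\kappa_2,\kappa_\infty$ for the usual norms and $\kappa_a^*$ for $\varphi(\Delta)=|a^\top\Delta|$. Up to the scaling of the variables, these are the population sensitivities of GRS when no coefficient is penalized. We have $\kappa_2\ge\max(\kappa_1,\kappa_\infty/\sqrt K)$. If $\kappa_a^*>0$, linear programming duality gives

$$a=\Psi^\top\lambda\quad\text{for some }\lambda\text{ with }|\lambda|_1=1/\kappa_a^*.\tag{2.1}$$

**2.3. Distributional Assumptions.** Throughout, one of the following holds.

**Scenario 1:** The vector $zu$ is symmetric.

**Scenario 2:** For all $\lambda\in\mathbb R^L$, $\mathbb E[(\lambda^\top zu)^4]\le c_4\mathbb E[(\lambda^\top zu)^2]^2<\infty$, and $m\ge8c_4\ln(15TnKLO/\alpha)$.

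Both allow heteroscedasticity. Neither restricts the law of $x$ given $(z,u)$. The next assumption is used for rates and lengths only.

**Assumption 2.1.** For all $l$, $\mathbb E[z_l^2]\le1$. For some $\nu\ge1$ and all $\lambda\in\mathbb R^L$, $\theta\in\mathbb R^K$, $p\ge2$,

$$\|\lambda^\top z\|_p\le\nu\sqrt p\,\|\lambda^\top z\|_2,\qquad\|\theta^\top x\|_p\le\nu\sqrt p\,|\theta|_2.$$

The instruments may be arbitrarily correlated. Below, $C$ and $n_0$ denote constants which depend only on $D$ and $\nu$ and may change from line to line. The procedure does not use $\nu$.

## 3. Predictable Instruments and the Estimator

**3.1. The Construction.** Level $j$ consists of a subspace $\mathcal V_j\subseteq\mathbb R^K$, a positive definite $L\times L$ matrix $\Sigma_j$, and a rule for drawing a random $K\times K$ matrix $F_j$. The subspace has dimension $k_j$ and orthogonal projection $P_j$. A draw of $B_j$ is the product $\hat\Psi_tF_j$ of a fold mean and a draw of $F_j$. *Each draw uses folds which have not been used before.*

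Informally, $\mathcal V_j$ holds the directions not yet eliminated, $F_j$ nearly annihilates the others, and $\Sigma_j$ measures the noise in the rows of $B_j$.

**Algorithm 3.1.** Let $\mathcal V_1=\mathbb R^K$ and $F_1=I_K$. Let $\Sigma_1$ be $I_L$ plus the mean of $z_iz_i^\top$ over the first fold. For $j=1,\dots,D$, as long as $k_j\ge1$:

1. Draw $B_j$ and set $\hat A=B_jP_j$, with rows $\hat a_l^\top$. Set $\mu_j=\rho^{-2}\sqrt{k_j\tau/n}$.

2. For $S\subseteq[L]$, let $\hat A_S$ be the rows in $S$ and $H_S=\hat A_S^\top((\Sigma_j)_{SS})^{-1}\hat A_S$, with $H_\emptyset=0$. Start from $S=\emptyset$. While some $l$ satisfies
$$\hat a_l^\top(H_S+\mu_j^2I_K)^{-1}\hat a_l>2(\Sigma_j)_{ll},$$
add the smallest such $l$ to $S$.

3. Let $\mathcal U\subseteq\mathcal V_j$ be the span of the eigenvectors of $H_S$ with eigenvalue above $\mu_j^2$. Let $H^-$ be the inverse of $H_S$ on $\mathcal U$, extended by zero on $\mathcal U^\perp$. Let $\Lambda_j$ be the $K\times L$ matrix equal to $H^-\hat A_S^\top((\Sigma_j)_{SS})^{-1}$ on the columns in $S$ and zero elsewhere. Set
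$$\mathcal V_{j+1}=\mathcal V_j\cap\mathcal U^\perp,\qquad\Sigma_{j+1}=\Sigma_j+\hat AH^-\hat A^\top.$$

4. Define a draw of level $j+1$ by
$$F_{j+1}=F^{(0)}(I-\Lambda_jB^{(1)})\cdots(I-\Lambda_jB^{(q)}),\tag{3.1}$$
where $F^{(0)}$ is a new draw of $F_j$ and $B^{(1)},\dots,B^{(q)}$ are new draws of $B_j$.

Output one draw $F$ of the last level defined.

The first fold and the folds used in step 1 are the *training folds*. A draw of $B_j$ uses $(q+1)^{j-1}$ folds, so at least two of the $T$ folds remain spare. Step 2 never selects an index twice, because $H_S\succeq\hat a_l\hat a_l^\top/(\Sigma_j)_{ll}$ for $l\in S$. For fixed $D$, the algorithm therefore runs in time polynomial in $n$, $K$, and $L$.

**3.2. The Estimator.** We can write (3.1) as

$$F_{j+1}=F^{(0)}-\sum_{h=1}^qF^{(0)}(I-\Lambda_jB^{(1)})\cdots(I-\Lambda_jB^{(h-1)})\Lambda_jB^{(h)}.\tag{3.2}$$

Expand recursively the first term and the last factor of each summand. This gives

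$$F=I_K-\sum_tG_t\hat\Psi_t,\tag{3.3}$$

where the sum runs over the folds used by $F$, ordered from left to right in (3.1). The $K\times L$ matrix $G_t$ depends only on the training folds and the folds before $t$.

Set $v_i=G_tz_i/m$ if observation $i$ is in such a fold $t$, and $v_i=0$ otherwise. We call the $v_i$ *predictable instruments*. They satisfy $\sum_iv_ix_i^\top=I_K-F$.

**Definition 3.1.** If $|F|_{op}<1$, let $\hat\beta=(I_K-F)^{-1}\sum_iv_iy_i$. Otherwise let $\hat\beta=0$.

## 4. Robust Confidence Sets

Let $\hat{\mathbf U}=\mathbf Y-\mathbf X\hat\beta$, with entries $\hat u_i$, and $\bar v=\max_i|v_i|_2$. Define

$$\chi(\eta)=\sqrt T\big(3+\sqrt{32\ln(5T/\eta)}\big),\qquad\chi_K=\chi\Big(\frac{\alpha}{2K}\Big),\qquad\chi_O=\chi\Big(\frac\alpha{2O}\Big),$$

$$\hat R=\frac{\chi_K\bar v|\hat{\mathbf U}|_2}{1-|F|_{op}-\chi_K\bar v|\mathbf X|_{op}},$$

$$\hat\omega(a)=\chi_O\Big(\sum_i(a^\top v_i)^2\hat u_i^2\Big)^{1/2}+\Big(\chi_O|\mathbf X|_{op}\max_i|a^\top v_i|+|F^\top a|_2\Big)\hat R.$$

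If the denominator of $\hat R$ is not positive, set $\hat R=\hat\omega(a)=\infty$.

**Theorem 4.1.** *For every distribution and every $\beta$ satisfying (1.1) and Scenario 1 or 2,*

$$\mathbb P\big(\forall a\in\mathcal A,\ |a^\top(\hat\beta-\beta)|\le\hat\omega(a)\big)\ge1-\alpha.$$

The first term of $\hat\omega(a)$ is a multiple of a heteroscedasticity robust standard error. The second is a data-driven bound on what that standard error ignores. The theorem does not require $\beta$ to be point identified.

## 5. Rates and Length of the Confidence Sets

**5.1. Main Result.**

**Theorem 5.1.** *Suppose that (1.1), Scenario 1 or 2, Assumption 2.1, and (1.3) hold. Let $n\ge n_0$ and $1/n\le\alpha<1$. With probability at least $1-C/n$:*

*(i) $|\Psi(\hat\beta-\beta)|_\infty\le C\sigma r$. Hence, for all losses $\varphi$ with $\kappa_\varphi>0$,*

$$\varphi(\hat\beta-\beta)\le\frac{C\sigma r}{\kappa_\varphi}.$$

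*(ii) For all $a\in\mathcal A$,*

$$\hat\omega(a)\le\frac{C\sigma}{\kappa_a^*}\sqrt{\frac{\ln(2O/\alpha)}n}.$$

Neither the conditions nor the bounds have a pole in $\kappa_1$. Condition (1.3) is the only requirement on the strength of the instruments. In particular, nothing is assumed about the sparsity or condition number of $\Psi$, or about which instruments are relevant.

For example, let regressor $k$ have one relevant instrument, with covariance $\pi_k>0$, among any number of irrelevant ones. Then $1/\kappa_1=\sum_k\pi_k^{-1}$ and $1/\kappa_2^2=\sum_k\pi_k^{-2}$. The bound (1.2) calls for $(\sum_k\pi_k^{-1})^2\lesssim n/\ln L$, while (1.3) reads $\sum_k\pi_k^{-2}\le n^{1-6/D}/\tau^2$.

**Remark 5.1.** The bound on the largest eigenvalue of $\mathbb E[xx^\top]$ in Assumption 2.1 can be removed. Suppose that this matrix is invertible and $\|\theta^\top x\|_p\le\nu\sqrt p\|\theta^\top x\|_2$. Let $\kappa_F$ be the sensitivity for the prediction loss $\|x^\top\Delta\|_2$, and suppose that $\kappa_F/2$ satisfies (1.3). Lemma A.2 gives $K=o(n)$, so the second moment matrix of $x$ on a spare fold is within a factor two of $\mathbb E[xx^\top]$ with probability at least $1-1/n$. After whitening $x$ with it, Theorem 5.1 applies. For standardized regressors, $\kappa_F\ge\kappa_1$.

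**Remark 5.2.** Take $\mathcal A=\{e_1,\dots,e_K\}$ and let $\tilde\beta_k$ be the point of the $k$th interval closest to zero. On the coverage event, $|\tilde\beta_k-\beta_k|\le\min(|\beta_k|,2\hat\omega(e_k))$. Thus $\tilde\beta$ adapts to sparsity without a sparsity certificate.

**5.2. Sharpness and Comparison with STIV and SNIV.** The first proposition is a quantitative form of the argument of Dufour (1997).

**Proposition 5.1.** *Let $K\le L$ and $0<\kappa\le1/(2\sqrt K)$. There is a Gaussian model which satisfies Assumption 2.1 with $\nu=1$, has $\kappa_2\ge\kappa$, and has the following property. Any confidence set for $\beta_1$ with coverage $1-\alpha$ over Scenario 1 is unbounded with probability at least $1-\alpha-\sqrt n\kappa$.*

**Proposition 5.2.** *Consider the bound (1.2) with all regressors endogenous and no prior restriction on $\beta$ other than a sparsity certificate. Suppose that the certificate allows the coefficients of some $d$ regressors to be all nonzero. Let $\hat\phi$ be the largest eigenvalue of their standardized Gram matrix. If $d\ge\sqrt{2\hat\phi\ln(2L)}/r_S$, then the factor $(1-r_S/\hat\kappa_1)_+^{-1}$ is infinite.*

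Without a cardinality constraint, the SNIV set with critical value $r_0$ is

$$\big\{b:\ \forall l,\ |\mathbb E_n[z_l(y-x^\top b)]|\le r_0\,\mathbb E_n[z_l^2(y-x^\top b)^2]^{1/2}\big\}.$$

**Proposition 5.3.** *Let $L=K$, $\sqrt n\le K\le n/\ln^2n$, $x=z+\epsilon$, and $y=u$, where the entries of $(z,\epsilon,u)$ are independent standard normals. With probability tending to one, the projection of the SNIV set on the first coordinate has diameter at least $c\,r_0K/\sqrt n$, for an absolute constant $c>0$.*

In this design $\Psi=I_K$. For $K\le n^{1-\delta}$, $D>6/\delta$, and fixed $\alpha$, our interval for $\beta_1$ has length $O(n^{-1/2})$ with probability tending to one.

## 6. Generalization to an Additional Sparse Block

Now let

$$y_i=x_i^\top\beta+w_i^\top\gamma+u_i,\qquad\mathbb E[z_iu_i]=0,\qquad|\gamma|_0\le s,\tag{6.1}$$

where $w_i\in\mathbb R^M$ may be endogenous, $M$ may exceed $n$, and $s\ge1$ is a sparsity certificate. In this section $\tau=\ln(nLM)$ and $O=1$.

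Run Algorithm 3.1 on $(x_i,z_i)$. Let $\tilde{\mathbb E}$ be the mean over a spare fold. Set $\tilde\Psi=\tilde{\mathbb E}[zx^\top]$, with rows $\tilde\psi_l^\top$, and $\tilde\Phi=\tilde{\mathbb E}[zw^\top]$. Define

$$\Gamma=(I-F)^{-1}\sum_iv_iw_i^\top,\qquad\hat\beta(g)=\hat\beta-\Gamma g,\qquad\mathcal M(g)=\tilde{\mathbb E}\big[z(y-x^\top\hat\beta(g)-w^\top g)\big].$$

With $\Xi=\tilde\Phi-\tilde\Psi\Gamma$ and $|d|_\Gamma=\max(|d|_\infty,|\Gamma d|_\infty)$, let

$$\hat\kappa(s)=\min\{|\Xi d|_\infty:\ |d|_\Gamma=1,\ |d|_1\le4s\}.$$

This is computed by $K+M$ linear programs, one for each coordinate at which the maximum can be attained. Following the penalized recovery of Juditsky and Nemirovski (2011), take

$$\hat\gamma\in\operatorname{argmin}_g\ |g|_1+\frac{4s}{\hat\kappa(s)}|\mathcal M(g)|_\infty.$$

Let $\hat{\mathbf U}$ now be the residuals at $(\hat\beta(\hat\gamma),\hat\gamma)$, let $\mathbf W_k$ be the columns of $\mathbf W$, and let $\chi_*=\chi(\alpha/(K+2L))$. Set

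$$b(a)=\chi_*\Big(\max_i|a^\top v_i|+\frac{\bar v|F^\top a|_2}{1-|F|_{op}}\Big),\qquad b_0=\frac{\chi_*|\mathbf Z|_\infty}m+\max_lb(\tilde\psi_l),$$

$$\hat b=\max_kb(e_k)+\frac{4b_0}{\hat\kappa(s)},\qquad\Upsilon=\sqrt K|\mathbf X|_{op}+4s\max_k|\mathbf W_k|_2,\qquad\hat\omega_s=\frac{\hat b|\hat{\mathbf U}|_2}{1-\Upsilon\hat b}.$$

If $|F|_{op}\ge1$, $\hat\kappa(s)=0$, or $\Upsilon\hat b\ge1$, set $\hat\omega_s=\infty$ and take the estimates to be zero. With $\Phi=\mathbb E[zw^\top]$, the population sensitivity is

$$\kappa(s)=\min\{|\Psi\Delta+\Phi d|_\infty:\ \max(|\Delta|_\infty,|d|_\infty)=1,\ |d|_1\le4s\}.$$

**Theorem 6.1.** *Suppose that (6.1) and Scenario 1 or 2 hold.*

*(i) With probability at least $1-\alpha$, $\max(|\hat\beta(\hat\gamma)-\beta|_\infty,|\hat\gamma-\gamma|_\infty)\le\hat\omega_s$.*

*(ii) Suppose also that Assumption 2.1 holds with $(x,w)$ in place of $x$, that $n\ge n_0$, $\alpha\ge1/n$, $\kappa(s)>0$, and*

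$$K+s^2+\frac{sK}{\kappa(s)^2}\le\frac{n^{1-6/D}\kappa(s)^2}{\tau^2}.\tag{6.2}$$

*Then, with probability at least $1-\alpha-C/n$,*

$$\hat\omega_s\le\frac{C\tau\,\mathbb E_n[u^2]^{1/2}}{\kappa(s)\sqrt n}.$$

The radius involves $\tau$ rather than $\sqrt\tau$ because we bound weights by their maximum. The heteroscedasticity robust choice of $r_S$ in Section 3.5 of GRS has the same feature.

## Appendix

### A.1. Two Lemmas

Write $\zeta=\sum_iv_iu_i$.

**Lemma A.1.** *Let $\alpha/(3nKLO)\le\eta<1$, and let $a$ be deterministic or a function of a spare fold. With probability at least $1-\eta$,*

$$|a^\top\zeta|\le\chi(\eta)\Big(\sum_i(a^\top v_i)^2u_i^2\Big)^{1/2}.$$

*The same bound holds for the sum of $z_{li}u_i$ over one fold, with $z_{li}$ in place of $a^\top v_i$.*

*Proof.* We use a standard symmetrization. Fix a fold $t$ in (3.3), and condition on the training, spare, and preceding folds. The variables $\xi_i=a^\top v_iu_i$ in fold $t$ are then i.i.d. copies of a fixed linear combination of $zu$. Let $\chi_0=\chi(\eta)/\sqrt T$. We claim that

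$$\mathbb P\Big(\Big|\sum\xi_i\Big|>\chi_0|\xi|_2\Big)\le\eta/T.$$

Under Scenario 1, this follows from Hoeffding's inequality given the $|\xi_i|$.

Under Scenario 2, let $\varsigma^2=m\mathbb E[\xi_1^2]$, which we may assume positive. The lower tail bound for sums of nonnegative variables gives $\mathbb P(|\xi|_2^2<\varsigma^2/2)\le e^{-m/(8c_4)}\le\eta/(5T)$. An independent copy $\xi'$ satisfies $\max(|\sum\xi_i'|,|\xi'|_2)\le2\varsigma$ with probability at least $1/2$. On that event, if $|\xi|_2^2\ge\varsigma^2/2$ and $|\sum\xi_i|>\chi_0|\xi|_2$, then

$$\Big|\sum(\xi_i-\xi_i')\Big|>\frac{\chi_0-3}4|\xi-\xi'|_2.$$

By symmetry, this inequality has probability at most $2e^{-(\chi_0-3)^2/32}=2\eta/(5T)$. The total is at most $4\eta/(5T)+\eta/(5T)$, as claimed. A union bound and the Cauchy–Schwarz inequality over folds conclude. The last statement is the claim for a single fold. ∎

**Lemma A.2.** *Let $\mathcal V$ be a subspace of dimension $k$ with projection $P$. Let $A$ have $L$ rows $a_l^\top$ with $|Pa_l|_2\le\mu$. If $|A\theta|_\infty\ge\kappa|\theta|_2$ on $\mathcal V$, then $k\kappa^2\le C\mu^2\ln(2L)$.*

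*Proof.* For $g$ standard Gaussian on $\mathcal V$, $k\kappa^2\le\mathbb E[\max_l(a_l^\top g)^2]\le C\mu^2\ln(2L)$. ∎

### A.2. Analysis of Algorithm 3.1

**Proposition A.1.** *Let $\tau\ge\ln(nL)$ be the value used in the algorithm. Suppose that Assumption 2.1 holds, $\kappa_2\ge\rho^{-3}\tau/\sqrt n$, and $n\ge n_0$. With probability at least $1-C/n$, we have $|F|_{op}\le1/n$ and, for every $a\in\{\psi_l,\tilde\psi_l:l\in[L]\}$,*

$$\Big(\sum_i(a^\top v_i)^4\Big)^{1/4}\le Cn^{-3/4},\qquad\max_i|a^\top v_i|\le C\sqrt\tau/n.\tag{A.1}$$

*Proof.* There are at most $D$ levels, so constants may grow from one level to the next. We take $n_0$ large enough that positive powers of $\rho$ absorb them.

**Step 0: the induction hypothesis.** Since $|\psi_l|_2\le C$, we have $\kappa_2\le C$, and Lemma A.2 gives $K\kappa_2^2\le C\tau$. Hence

$$K\tau\le C\rho^6n,\qquad\tau\le C\rho^3\sqrt n.\tag{A.2}$$

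Set $N_j=\lceil k_j/\rho\rceil$, $p_j=7N_j\tau$, and $p_0=7\tau$. If $k_j\ge1$, then

$$p_0\le p_j\le C\rho^5n,\qquad\sqrt{p_j/n}\le C\rho^{3/2}\mu_j,\qquad n^{-1/2}\le\mu_j\le1.$$

Let $|\lambda|_Z=(\lambda^\top\mathbb E[zz^\top]\lambda)^{1/2}$ and $\langle\lambda\rangle_j=(\lambda^\top\Sigma_j\lambda)^{1/2}$. The latter is nondecreasing in $j$. For an $L\times K$ matrix $E$, let

$$\mathsf N_j(E)=\sup\{\lambda^\top E\theta:\ |\lambda|_0\le N_j,\ \langle\lambda\rangle_j\le1,\ \theta\in\mathcal V_j,\ |\theta|_2\le1\}.$$

As in (3.3), a draw of $B_j$ expands as $\sum_tG_t'\hat\Psi_t$. We measure the size of its weights by $\mathcal E(B_j,\lambda)=\sum_t|G_t'^\top\lambda|_Z$.

Expectations of new draws are conditional on the training folds used so far. Let $A_j=\mathbb E[B_j]=\Psi\,\mathbb E[F_j]$. We show that, outside an event of the training folds of probability at most $j/n$, the following hold.

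- **(H1)** $k_j\le\rho^{j-1}K$, $\max_l\langle f_l\rangle_j\le C$, and $P_jF_j=P_j$.
- **(H2)** If $k_j\ge1$, $|\lambda|_0\le N_j$, $\theta\in\mathcal V_j$, and $2\le p\le p_j$, then $\|\lambda^\top(B_j-A_j)\theta\|_p\le C\sqrt{p/n}\,\langle\lambda\rangle_j|\theta|_2$.
- **(H3)** $\big\||F_jP_j|_{op}\big\|_{p_0}\le C$ and $\varepsilon_j:=\big\||F_j(I-P_j)|_{op}\big\|_{p_0}\le Cn^{j/2}\rho^q$.
- **(H4)** If $|\lambda|_0\le\max(N_j,1)$, then $\|\mathcal E(B_j,\lambda)\|_{p_0}\le C\langle\lambda\rangle_j$.

Consider $j=1$. Since $N_1\tau\le C\rho^5n$, the usual bound for sub-Gaussian second moment matrices (Vershynin (2018), Sections 4.6 and 4.7) can be combined with a union bound over supports. With probability at least $1-1/n$, the mean of $(\lambda^\top z_i)^2$ over the first fold is then within a factor two of $|\lambda|_Z^2$, for all $|\lambda|_0\le N_1$. For these $\lambda$,

$$|\lambda|_Z\le\sqrt2\langle\lambda\rangle_1.\tag{A.3}$$

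This gives (H1) and (H4). Bernstein's inequality for the sub-exponential products $(\lambda^\top z_i)(x_i^\top\theta)$ gives (H2), because $p_1\le m$. (H3) is trivial.

Now assume (H1)–(H4) at a level $j\le D$ with $k_j\ge1$. We drop the index from $A_j$, $\Lambda_j$, $\mu_j$, and $\mathsf N_j$.

**Step 1: a uniform bound on the noise.** Take $1/4$-nets of the unit ball of $\mathcal V_j$ and of the $\langle\cdot\rangle_j$-unit ball on each support of size $\min(N_j,L)$. Then $\mathsf N(E)$ is at most twice a maximum over $(81L)^{N_j}\le e^{p_j}$ pairs. By (H2),

$$\|\mathsf N(B_j-A)\|_{p_j}\le C\rho^{3/2}\mu\le\rho\mu/6.\tag{A.4}$$

By Markov's inequality, the training draw satisfies $\mathsf N(\hat A-A)\le\rho\mu/2$ with probability at least $1-1/n$. Fix such a draw. For new independent draws $B^{(0)},\dots,B^{(q)}$, put $E_h=\hat A-B^{(h)}$. Then

$$\|\mathsf N(E_h)\|_{p_j}\le\rho\mu.\tag{A.5}$$

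**Step 2: few instruments are selected.** We have

$$\theta^\top H_S\theta=\max\{(\lambda^\top\hat A\theta)^2:\ \lambda\text{ supported on }S,\ \langle\lambda\rangle_j\le1\}.$$

Let $\Omega=H_S+\mu^2I$, and let $\Omega'$ be its value after $l$ is added. By this formula, $\Omega'\succeq\Omega$ and $\Omega'\succeq\hat a_l\hat a_l^\top/(\Sigma_j)_{ll}$. So all eigenvalues of $\Omega^{-1/2}\Omega'\Omega^{-1/2}$ are at least one, and the selection rule makes one of them exceed two. Each selection thus at least doubles $\det\Omega$.

By (A.3) and (H3), $\mathsf N(A)\le C$. Hence $|H_S|_{op}\le\mathsf N(\hat A)^2\le C$ as long as $|S|\le N_j$. If $|S|$ reached $N_j$, we would get $2^{N_j}\le(1+Cn)^{k_j}$. This is impossible for large $n$, since $N_j\ge n^{1/D}k_j$. Therefore $|S|<N_j$.

Splitting the stopping condition between $\mathcal U$ and $\mathcal V_{j+1}$ gives

$$\hat a_l^\top H^-\hat a_l+\mu^{-2}|P_{j+1}\hat a_l|_2^2\le4(\Sigma_j)_{ll}\qquad\forall l\in[L].\tag{A.6}$$

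**Step 3: the dimension drops, and (H1) holds.** By (A.6), $(\Sigma_{j+1})_{ll}\le5(\Sigma_j)_{ll}$. Since $P_{j+1}\Lambda=0$ and $P_{j+1}F^{(0)}=P_{j+1}$, we have $P_{j+1}F_{j+1}=P_{j+1}$.

By (A.6) and Step 1, the rows of $A$ satisfy $|P_{j+1}a_l|_2\le C\mu$. For $\theta\in\mathcal V_j$,

$$|A\theta|_\infty\ge\kappa_2|\mathbb E[F_j]\theta|_2\ge\kappa_2|P_j\mathbb E[F_j]\theta|_2=\kappa_2|\theta|_2.$$

Lemma A.2 on $\mathcal V_{j+1}$ yields

$$k_{j+1}\le\frac{C\mu^2\tau}{\kappa_2^2}=\frac{Ck_j\tau^2}{\rho^4n\kappa_2^2}\le C\rho^2k_j\le\rho k_j.$$

**Step 4: algebraic identities.** Let $Q=P_j-P_{j+1}$ be the projection on $\mathcal U$. The range of $\Lambda$ lies in $\mathcal U$, and

$$\Lambda\hat A=Q,\qquad\Lambda\Sigma_j\Lambda^\top=H^-\preceq\mu^{-2}Q.$$

So $\Lambda^\top a$ is supported on $S$ and $\langle\Lambda^\top a\rangle_j\le|P_ja|_2/\mu$. For any $E$ and any $|\lambda|_0\le N_j$, it follows that

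$$|\Lambda EP_j|_{op}\le\frac{\mathsf N(E)}\mu,\qquad\langle\Lambda^\top E^\top\lambda\rangle_j\le\frac{\mathsf N(E)}\mu\langle\lambda\rangle_j,\qquad\langle\Lambda^\top\hat A^\top\lambda\rangle_j\le\langle\lambda\rangle_{j+1}.\tag{A.7}$$

The last inequality is the reason for the definition of $\Sigma_{j+1}$.

Let $R_h=\Lambda E_hP_j$. These matrices are independent, have range in $\mathcal U$, and satisfy $\||R_h|_{op}\|_{p_j}\le\rho$. Moreover,

$$(I-\Lambda B^{(h)})P_j=P_{j+1}+R_h,\qquad(I-\Lambda B^{(h)})\Lambda=\Lambda E_h\Lambda.\tag{A.8}$$

Let $\Pi_h=(I-\Lambda B^{(h+1)})\cdots(I-\Lambda B^{(q)})$, with $\Pi_q=I$. Since $P_{j+1}R_h=0$,

$$\Pi_hP_{j+1}=(I+R_{h+1}+R_{h+1}R_{h+2}+\dots+R_{h+1}\cdots R_q)P_{j+1},\qquad\Pi_0Q=R_1\cdots R_qQ.$$

Both matrices have range in $\mathcal V_j$. By independence,

$$\big\||\Pi_hP_{j+1}|_{op}\big\|_{p_j}\le2,\qquad\big\||\Pi_0Q|_{op}\big\|_{p_j}\le\rho^q.\tag{A.9}$$

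**Step 5: (H2) holds.** We have $B_{j+1}=B^{(0)}\Pi_0$ and $A_{j+1}=A(I-\Lambda A)^q$. Telescoping gives

$$\lambda^\top(B_{j+1}-A_{j+1})\theta=\lambda^\top(B^{(0)}-A)\Pi_0\theta-\sum_{h=1}^q\bar\lambda_h^\top(B^{(h)}-A)\Pi_h\theta,$$

where

$$\bar\lambda_h^\top=\lambda^\top A(I-\Lambda A)^{h-1}\Lambda=\lambda^\top A\Lambda\big((\hat A-A)\Lambda\big)^{h-1}.$$

Let $|\lambda|_0\le N_{j+1}\le N_j$ and $\theta\in\mathcal V_{j+1}$. The vector $\bar\lambda_h$ is nonrandom and supported on $S$. By (A.7), $\langle\bar\lambda_h\rangle_j\le2\rho^{h-1}\langle\lambda\rangle_{j+1}$. The vector $\Pi_h\theta$ lies in $\mathcal V_j$ and is independent of $B^{(h)}$. Apply (H2) conditionally on it, then (A.9), and sum over $h$. Since $p_{j+1}\le p_j$, this proves (H2) at level $j+1$.

**Step 6: (H3) holds.** On $\mathcal V_j$, $F_{j+1}$ equals $F^{(0)}P_j\Pi_0$. By (A.9),

$$\big\||F_{j+1}P_{j+1}|_{op}\big\|_{p_0}\le C,\qquad\big\||F_{j+1}Q|_{op}\big\|_{p_0}\le C\rho^q.$$

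For the directions eliminated earlier, write $B^{(h)}=\hat\Psi^{(h)}F^{(h)}$. By (3.2) and (A.8),

$$F_{j+1}(I-P_j)=F^{(0)}(I-P_j)-\sum_{h=1}^q(F^{(0)}P_j)\,R_1\cdots R_{h-1}\,(\Lambda\hat\Psi^{(h)})\,F^{(h)}(I-P_j).$$

The factors in each summand are independent. Also $|\Lambda\hat\Psi^{(h)}|_{op}\le\mathsf N_1(\hat\Psi^{(h)})/\mu$. By (A.3) and (A.4) at level 1, this has $L^{p_0}$-norm at most $C\sqrt n$. Thus $\varepsilon_{j+1}\le C\sqrt n\,\varepsilon_j+C\rho^q$, which proves (H3).

**Step 7: (H4) holds.** By (3.2) and (A.8),

$$\mathcal E(B_{j+1},\lambda)=\mathcal E(B^{(0)},\lambda)+\sum_{h=1}^q\mathcal E(B^{(h)},\lambda_h),\qquad\lambda_h^\top=\lambda^\top B^{(0)}\Lambda(E_1\Lambda)\cdots(E_{h-1}\Lambda).$$

The vector $\lambda_h$ is supported on $S$ and independent of the folds used by $B^{(h)}$. For $|\lambda|_0\le N_j$, (A.7) gives

$$\langle\lambda_h\rangle_j\le\langle\lambda\rangle_{j+1}\Big(1+\frac{\mathsf N(E_0)}\mu\Big)\prod_{h'=1}^{h-1}\frac{\mathsf N(E_{h'})}\mu.$$

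By (A.5), its $L^{p_0}$-norm is at most $2\rho^{h-1}\langle\lambda\rangle_{j+1}$. Apply (H4) conditionally on $\lambda_h$ and sum over $h$. This completes the induction.

**Step 8: conclusion.** Since $\rho^DK=K/n<1$, the last level $j$ has $k_j=0$, and $j\le D+1$. By (H3),

$$\big\||F|_{op}\big\|_{p_0}\le Cn^{(D+1)/2}n^{-D-2}\le Cn^{-2}.$$

Markov's inequality gives the bound on $|F|_{op}$.

Let $\mathcal E_F(a)=\sum_t|G_t^\top a|_Z$. The matrix $\tilde\Psi F$ is a draw of $B_j$, and $\mathcal E(\tilde\Psi F,f_l)=|f_l|_Z+\mathcal E_F(\tilde\psi_l)$. Hence $\|\mathcal E_F(\tilde\psi_l)\|_{p_0}\le C$. The function $\mathcal E_F$ is a seminorm independent of $\tilde\psi_l$, so Jensen's inequality gives the same bound for $\psi_l$. By Markov's inequality and a union bound, $\mathcal E_F(a)\le C$ for all $2L$ vectors $a$, with probability at least $1-C/n$.

Fix $a$ and $t$, and condition on the training, spare, and preceding folds. If $|G_t^\top a|_Z=0$, the weights $a^\top v_i$ in fold $t$ vanish almost surely. Otherwise the variables $g_i=m\,a^\top v_i/|G_t^\top a|_Z$ in that fold are i.i.d. and sub-Gaussian. Each $|g_i|$ is stochastically dominated by $C(1+|g_i'|)$, with $g_i'$ standard normal. By Gaussian concentration and (A.2), with probability at least $1-2e^{-2\tau}$,

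$$|g|_\infty\le C\sqrt\tau,\qquad|g|_4\le C(m^{1/4}+\sqrt\tau)\le Cn^{1/4}.$$

A union bound over $(a,t)$ and a sum over folds give (A.1). ∎

### A.3. Proofs of the Results in the Main Text

**Proof of Theorem 4.1.** Apply Lemma A.1 to each $e_k$ with $\eta=\alpha/(2K)$, and to each $a\in\mathcal A$ with $\eta=\alpha/(2O)$. Work on the intersection of these events and assume $\hat R<\infty$.

The error $\Delta=\hat\beta-\beta$ satisfies $\Delta=\zeta+F\Delta$, and $\mathbf U=\hat{\mathbf U}+\mathbf X\Delta$. Summing the squared bounds for the $e_k$ gives $|\zeta|_2\le\chi_K\bar v|\mathbf U|_2$. Hence

$$|\Delta|_2\le\chi_K\bar v\big(|\hat{\mathbf U}|_2+|\mathbf X|_{op}|\Delta|_2\big)+|F|_{op}|\Delta|_2,$$

so $|\Delta|_2\le\hat R$. Next,

$$\Big|\Big(\sum_i(a^\top v_i)^2u_i^2\Big)^{1/2}-\Big(\sum_i(a^\top v_i)^2\hat u_i^2\Big)^{1/2}\Big|\le\max_i|a^\top v_i|\,|\mathbf X|_{op}|\Delta|_2.\tag{A.10}$$

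Combining this with $|a^\top\Delta|\le|a^\top\zeta|+|F^\top a|_2|\Delta|_2$ gives the result. ∎

**Proof of Theorem 5.1.** Work on the event of Proposition A.1, intersected with $\{|\mathbf X|_{op}\le C\sqrt n\}$ and with the events of Lemma A.1 for $a=\psi_l$ and $\eta=1/(nL)$. Since $K\le n$, the intersection has probability at least $1-C/n$.

By the Cauchy–Schwarz inequality and (A.1), $\sum_i(\psi_l^\top v_i)^2u_i^2\le C\sigma^2/n$. Thus $|\Psi\zeta|_\infty\le C\sigma r$. Also

$$|\Psi F\Delta|_\infty\le\frac{C|\Delta|_2}n\le\frac{C|\Psi\Delta|_\infty}{n\kappa_2}\le\frac12|\Psi\Delta|_\infty.$$

Since $\Delta=\zeta+F\Delta$, this proves (i).

By (1.3), $r/\kappa_2\le\rho^3/\sqrt\tau$. So $|\Delta|_2\le C\sigma/\sqrt\tau$ and $|\hat{\mathbf U}|_2\le C\sigma\sqrt n$. By (A.1),

$$\bar v\le\max_i|\Psi v_i|_\infty/\kappa_2\le C\sqrt\tau/(n\kappa_2).\tag{A.11}$$

Since $\chi_K\le C\sqrt{\ln n}$, we get $\chi_K\bar v\sqrt n\le C\rho^3\sqrt{\ln n/\tau}$. For large $n$, the denominator of $\hat R$ is therefore at least $1/2$, and $\hat R\le C\sigma/\sqrt\tau$.

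For $a\in\mathcal A$, (2.1) and the triangle inequality give

$$\Big(\sum_i(a^\top v_i)^2u_i^2\Big)^{1/2}\le\frac{C\sigma}{\sqrt n\kappa_a^*},\qquad\max_i|a^\top v_i|\le\frac{C\sqrt\tau}{n\kappa_a^*},\qquad|F^\top a|_2\le\frac C{n\kappa_a^*}.$$

With (A.10), these yield $\hat\omega(a)\le C\chi_O\sigma/(\sqrt n\kappa_a^*)$. Finally, $\chi_O\le C\sqrt{\ln(2O/\alpha)}$. ∎

**Proof of Proposition 5.1.** Let $y$ and the entries of $z$ and $\epsilon$ be independent standard normals. Let $x_k=\pi_kz_k+(1-\pi_k^2)^{1/2}\epsilon_k$, with $\pi_1^2=2\kappa^2$ and $\pi_k^2=2K\kappa^2$ for $k\ge2$. Then $\kappa_2^{-2}=\sum_k\pi_k^{-2}\le\kappa^{-2}$.

Let $\mathbb P_0$ be the same model with $\pi_1=0$. Under $\mathbb P_0$, every multiple of $e_1$ satisfies (1.1) and Scenario 1. So the set contains each integer with probability at least $1-\alpha$. By Fatou's lemma, it contains infinitely many integers with probability at least $1-\alpha$.

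The Kullback–Leibler divergence of the sample from $\mathbb P_0$ is $-(n/2)\ln(1-\pi_1^2)\le2n\kappa^2$. Pinsker's inequality concludes. ∎

**Proof of Proposition 5.2.** Every sign vector $\Delta$ supported on the $d$ regressors belongs to the restricted set which defines $\hat\kappa_1$. On these columns, the rows of the standardized matrix $\hat\Psi$ of GRS have Euclidean norm at most $\hat\phi^{1/2}$. For uniformly random signs, $\mathbb E|\hat\Psi\Delta|_\infty\le\sqrt{2\hat\phi\ln(2L)}$. Hence $\hat\kappa_1\le\sqrt{2\hat\phi\ln(2L)}/d\le r_S$. ∎

**Proof of Proposition 5.3.** All bounds hold with probability tending to one, with absolute constants. Let $\mathbf Z_l$ and $\mathbf X_k$ denote columns. Put $\Delta_k=-\operatorname{sign}(\mathbf Z_1^\top\mathbf X_k)$ for $k\ge2$, and

$$\Delta_1=\sum_{k\ge2}|\mathbf Z_1^\top\mathbf X_k|\big/\mathbf Z_1^\top\mathbf X_1.$$

Then $\mathbf Z_1^\top\mathbf X\Delta=0$. By the law of large numbers given $\mathbf Z_1$, $\Delta_1\asymp K/\sqrt n$.

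For $l\ge2$, the vector $\sum_{k\ne1,l}\Delta_k\mathbf X_k$ is independent of $\mathbf Z_l$ and has norm at most $\sqrt K|\mathbf X|_{op}\le C\sqrt{nK}$. Uniformly in $l$,

$$|\mathbf Z_l^\top\mathbf X\Delta|/n\le C\big(\Delta_1\sqrt{\ln n/n}+1+\sqrt{K\ln n/n}\big)\le C.$$

For each $l$, at least $n/4$ observations have $|z_{li}|\ge1$. Given $(\mathbf X,\mathbf Z)$, the residual sum of squares of $y$ on $x$ over these observations is chi-square with at least $n/4-K$ degrees of freedom. Hence $\mathbb E_n[z_l^2(y-x^\top b)^2]\ge1/9$ for all $l$ and $b$.

Let $b^\circ$ solve the $K$ sample moment equations, which is possible almost surely. For a small constant $c$, both points $b^\circ\pm cr_0\Delta$ belong to the SNIV set. ∎

**Proof of Theorem 6.1.** (i) Apply Lemma A.1 with $\eta=\alpha/(K+2L)$ to the $e_k$, the $\tilde\psi_l$, and the $L$ moments on the spare fold. Work on these events and assume $\hat\omega_s<\infty$.

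Let $\Delta=\hat\beta(\gamma)-\beta=(I-F)^{-1}\zeta$. As before, $|\zeta|_2\le\chi_*\bar v|\mathbf U|_2$. So $|a^\top\Delta|\le b(a)|\mathbf U|_2$ for $a=e_k$ and $a=\tilde\psi_l$. Since $\mathcal M(\gamma)=\tilde{\mathbb E}[zu]-\tilde\Psi\Delta$, we obtain

$$\varepsilon:=|\mathcal M(\gamma)|_\infty\le b_0|\mathbf U|_2.$$

Let $d=\hat\gamma-\gamma$, $\pi=4s/\hat\kappa(s)$, and $\Theta=|d|_1+\pi|\Xi d|_\infty$. We have $\mathcal M(\hat\gamma)=\mathcal M(\gamma)-\Xi d$. Optimality of $\hat\gamma$ and sparsity of $\gamma$ give $\Theta\le2s|d|_\infty+2\pi\varepsilon$. The definition of $\hat\kappa(s)$ gives

$$4s|d|_\Gamma\le\max(|d|_1,\pi|\Xi d|_\infty)\le\Theta.$$

Hence $\Theta\le4\pi\varepsilon$, so that $|d|_\Gamma\le4\varepsilon/\hat\kappa(s)$ and $|d|_1\le16s\varepsilon/\hat\kappa(s)$.

The total error $(\Delta-\Gamma d,d)$ thus has sup-norm at most $\hat b|\mathbf U|_2$, and $|d|_1\le4s\hat b|\mathbf U|_2$. It follows that

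$$|\mathbf U-\hat{\mathbf U}|_2\le\Upsilon\hat b|\mathbf U|_2.\tag{A.12}$$

So $|\mathbf U|_2\le|\hat{\mathbf U}|_2/(1-\Upsilon\hat b)$, which proves (i).

(ii) Write $\kappa=\kappa(s)$. Taking $d=0$ in its definition shows that $\kappa\le\kappa_\infty\le C$ and $\kappa_2\ge\kappa/\sqrt K$. By (6.2), Proposition A.1 and (A.11) apply, and $s\tau\le n$. Standard sub-Gaussian bounds give, with probability at least $1-C/n$,

$$|\mathbf X|_{op}+\max_{|J|\le4s}|\mathbf W_J|_{op}+\max_l|\mathbf Z_l|_2\le C\sqrt n,\qquad|\mathbf Z|_\infty\le C\sqrt\tau,\qquad|\tilde\Phi-\Phi|_\infty\le Cr.$$

The matrix $\Gamma$, with columns $\Gamma_k$, is independent of the spare fold. By Bernstein's inequality, $|(\tilde\Psi-\Psi)\Gamma_k|_\infty\le Cr|\Gamma_k|_2$ for all $k$, with probability at least $1-C/n$.

For $|J|\le4s$, the Frobenius norm of the columns in $J$ satisfies

$$|\Gamma_J|_2\le2\sqrt n\,\bar v\,|\mathbf W_J|_{op}\le C\sqrt{K\tau}/\kappa.$$

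Let $|d|_\Gamma=1$ and $|d|_1\le4s$. Then

$$\sum_k|d_k||\Gamma_k|_2\le\max_{|J|\le4s}\sum_{k\in J}|\Gamma_k|_2\le C\sqrt{sK\tau}/\kappa.$$

The pair $(-\Gamma d,d)$ is feasible in the definition of $\kappa$. By (6.2),

$$|\Xi d|_\infty\ge\kappa-Csr-Cr\sqrt{sK\tau}/\kappa\ge\kappa(1-C\rho^3).$$

Thus $\hat\kappa(s)\ge\kappa/2$.

We also have $\chi_*\le C\sqrt\tau$, $|\tilde\psi_l|_2\le|\mathbf Z_l|_2|\mathbf X|_{op}/m\le C$, and $|v_i|_\infty\le|\Psi v_i|_\infty/\kappa$. With (A.1), (A.11), and $|F|_{op}\le1/n$, these give $b_0\le C\tau/n$ and $\hat b\le C\tau/(n\kappa)$. Since $\Upsilon\le C\sqrt n(\sqrt K+s)$, (6.2) gives $\Upsilon\hat b\le C\rho^3\le1/2$. On the event of part (i), (A.12) yields $\hat\omega_s\le3\hat b|\mathbf U|_2$, which is the stated bound. ∎
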